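# Ocone's Conjecture in Exponential Lévy Markets

Claude

*Autonomous unpublished manuscript*

**Abstract** Ocone conjectured that in nonsmooth utility maximization every subdifferential valued random variable which exhausts the budget is optimal. Westray and Zheng gave a counterexample. We determine how far this failure extends among exponential Lévy markets with one stock and finite mean. Fix a utility function which is not strictly concave and satisfies their assumptions; in particular it is unbounded. The conjecture holds for all horizons and initial capitals if and only if the return is, up to sign, a Brownian motion plus a subordinator or a scaled Poisson process with drift. In the Merton, Kou, variance gamma and normal inverse Gaussian models it fails for every horizon and every capital, provided the mean return is positive and marginal utility is locally Lipschitz.

**Keywords** Nonsmooth utility maximization · Convex duality · Lévy processes

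**Mathematics Subject Classification (2020)** 91G10 · 93E20 · 49J52 · 60G51

**JEL Classification** G10 · G11

## 1 Introduction

For a smooth and strictly concave utility function $U$, Kramkov and Schachermayer [11] recover the optimal terminal wealth from a dual minimizer $Y_*$ as $-\tilde U'(Y_*)$, where $\tilde U$ is the conjugate of $U$. Deelstra, Pham and Touzi [6] and Bouchard, Touzi and Zeghal [3] extend the theory to general concave $U$. An affine piece of $U$ then produces a kink of $\tilde U$, and duality only locates the optimizer in the random interval $-\partial\tilde U(Y_*)$. A conjecture of Ocone, see [6] Remark 4.6, asserts that any selection from this interval which exhausts the budget is optimal.

Westray and Zheng [13] disprove this in a specially designed market, with a random horizon and a stock which never moves with probability $1/3$. On the other hand, the conjecture is true in complete markets and whenever $Y_*$ has a continuous law. Bichuch and Sturm [2] verify the latter property, for utilities arising from incentive schemes, in several models driven by Brownian motion. One may therefore ask whether the failure is confined to degenerate markets.

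We answer this for exponential Lévy markets with one stock and finite mean. Our first contribution is negative. In the standard jump models with positive mean return, the utility function of [13] violates the conjecture for *every* horizon and *every* initial capital, and no optimizer is a function of $Y_*$. Our second contribution is to find where the counterexamples stop. There is exactly one family of incomplete markets in which the conjecture always holds, namely those whose return is, up to sign, a Brownian motion plus a subordinator with jumps. Here $U$ may have arbitrary corners and the subordinator may have infinite activity.

Several ingredients have antecedents. Jumps impose natural constraints on admissible positions, see Kardaras [10], and Dai, Kou, Qian and Wan [5] show that exogenous portfolio bounds obstruct concavification. Dual optimizers in Lévy markets are described by Figueroa-López and Ma [7]. Lemma 4.5 is a variant of stickiness, see Guasoni [8] and Rásonyi and Sayit [12]. In the Black–Scholes model the optimal amount held in the stock is itself a wealth process, see Cox and Leland [4]. Lemmas 3.5 and 5.3 provide a substitute for this fact which allows jumps and needs no smoothness.

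Section 2 states the results and Section 3 studies optimal pairs. Section 4 constructs the counterexamples and Section 5 treats the exceptional markets.

## 2 Lévy Markets and the Conjecture

Let $L$ be a real Lévy process with its augmented natural filtration $(\mathcal F_t)$. The market consists of a constant bond and the stock $S=\mathcal E(L)$.

**Assumption 2.1** $\Delta L>-1$, $\mathbb E|L_1|<\infty$, and neither $L$ nor $-L$ is nondecreasing.

The last condition excludes arbitrage and a constant stock, see [10]. With $\Pi$ the jump measure and $\nu$ the Lévy measure, we write
$$L_t=\mu t+\sigma W_t+\int_0^t\!\!\int z\,\tilde\Pi(ds,dz),\qquad \tilde\Pi:=\Pi-ds\otimes\nu .$$

The utility function is as in [13].

**Assumption 2.2** $U:\mathbb R_+\to\mathbb R_+$ is continuous, concave and increasing, with $U(0)=0$ and $U(\infty)=\infty$. Its supergradients tend to $\infty$ at $0$ and to $0$ at $\infty$. The conjugate $\tilde U(y):=\sup_{x>0}\{U(x)-xy\}$ satisfies
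$$\limsup_{y\to0}\ \sup_{p\in\partial\tilde U(y)}\frac{|p|y}{\tilde U(y)}<\infty .$$

Integrating the last condition gives $\tilde U(y)\le C(1+y^{-q})$ for some $q>0$. The kinks $k$ of $\tilde U$ correspond to the maximal intervals $[a,b]=-\partial\tilde U(k)$ on which $U$ is affine. There are countably many, and we write $\mathcal A$ for the union of their interiors.

A *wealth process* is a nonnegative process $X=x+\varphi\cdot L$. The predictable integrand $\varphi$ is the amount held in the stock, and we call it the *position*. For a horizon $T>0$, let $\mathcal X(x)$ be the set of nonnegative $\mathcal F_T$-measurable random variables dominated by some such $X_T$. Let $\mathcal Y(y)$ be the set of nonnegative $\mathcal F_T$-measurable $Y$ with $\mathbb E[XY]\le y$ for all $X\in\mathcal X(1)$, and let $\mathcal M$ be the set of equivalent local martingale measures. The primal and dual problems are
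$$u(T,x):=\sup_{X\in\mathcal X(x)}\mathbb E[U(X)],\qquad w(T,x):=\inf_{y>0,\ Y\in\mathcal Y(y)}\big(\mathbb E[\tilde U(Y)]+xy\big).$$
We set $u(0,\cdot)=U$ and $u(\cdot,0)=0$. The next result is [3] Theorem 3.2 and Remark 3.9, in the form of [13] Theorem 2.6 and Corollary 4.2. Its hypotheses are checked in Section 3.1.

**Theorem 2.3** *Suppose that Assumption 2.2 holds, $\mathcal M\ne\emptyset$ and $w(T,x)<\infty$. Then a primal optimizer and a dual minimizer exist, and*
$$u(T,x)=w(T,x)=\inf_{y>0,\ \mathbb Q\in\mathcal M}\Big(\mathbb E\Big[\tilde U\Big(y\frac{d\mathbb Q}{d\mathbb P}\Big)\Big]+xy\Big).\tag{2.1}$$
*Given any dual minimizer $(y_*,Y_*)$, a random variable $\hat X$ is optimal if and only if*
$$\text{(I) }\hat X\in\mathcal X(x),\qquad\text{(II) }\hat X\in-\partial\tilde U(Y_*),\qquad\text{(III) }\mathbb E[\hat XY_*]=xy_* .$$

**Conjecture 2.4** For $\mathcal F_T$-measurable $\hat X$, (II) and (III) imply (I).

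The dual minimizer need not be unique. We say that the conjecture *holds* at $(T,x)$ if it is true for every dual minimizer, and that it *fails* at $(T,x)$ if it is false for every dual minimizer.

**Theorem 2.5** *Suppose that Assumptions 2.1 and 2.2 hold and that $U$ is not strictly concave. The conjecture holds at every $(T,x)$ if and only if one of the following is true.*

(A) *$L$ or $-L$ has the form $\sigma W+J$, where $\sigma>0$ and $J$ is a subordinator, possibly deterministic or zero.*

(B) *$\sigma=0$ and $\nu$ is concentrated at one point.*

*If neither is true, the conjecture fails at some $(T,x)$, and $T$ can be taken arbitrarily small.*

**Theorem 2.6** *Under the same assumptions, suppose that (A) is false and that either $\sigma>0$ or $\nu$ has infinite mass on both half lines. Let $T>0$ be arbitrary.*

(i) *The conjecture fails at $(T,x)$ for every $x\in\mathcal A$.*

(ii) *If $\mu>0$ and $U$ has a locally Lipschitz derivative on $(0,\infty)$, it fails at $(T,x)$ for every $x>0$. Moreover the law of every primal optimizer has full support in $(0,\infty)$, and no primal optimizer is a measurable function of a dual minimizer.*

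*Remark 2.7* Theorem 2.6 covers the Merton, Kou, variance gamma and normal inverse Gaussian models with finite mean. The utility function of [13] meets the condition in (ii).

*Remark 2.8* Let $L_t=W_t+N_t+\mu_0t$ with $N$ a Poisson process. For $\mu_0\ge0$ the conjecture always holds, while for $\mu_0<0$ it fails for all $T$ and all $x\in\mathcal A$. These incomplete markets have equivalent laws on $[0,T]$, so the conjecture is not decided by the set of attainable claims.

In the proofs we replace $L$ by $-L$ if necessary, which leaves the wealth processes unchanged, and **assume that $\mu\ge0$**. The bound $\Delta L>-1$ is used only for Theorem 2.6 (ii), where no change of sign occurs. Condition (A) now reads
$$\sigma>0,\qquad\nu((-\infty,0))=0,\qquad\int z\,\nu(dz)\le\mu .$$
We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$. The sets $K,K'$ are compact in $(0,\infty)$, and $c,C$ are positive constants which may change from line to line. For processes, "a.e." refers to $dt\otimes\mathbb P$ or $dt\otimes\nu\otimes\mathbb P$. Stopping times are truncated at $T$.

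## 3 Optimal Pairs

### 3.1 The Value Function

We first fix a martingale measure $\mathbb Q^0$, with density process $Z$, under which the jump intensity is $\rho\nu$. If $\sigma>0$, take $\rho=1$ and $Z=\mathcal E(-\mu W/\sigma)$. If $\sigma=0$, then since $L$ is not monotone there is a compact $D\subset\mathbb R\setminus\{0\}$ for which $m:=\int_Dz\,\nu(dz)$ is negative or exceeds $\mu$. Take $\rho=1-(\mu/m)\mathbf 1_D$.

In both cases $\rho$ is bounded away from $0$ and $\infty$, and $\log Z$ is a Lévy process with bounded jumps. Thus $Z$ has moments of all real orders, and $\mathbb E(Z_h-1)^2\le Ch$ for $h\le1$. For $\tau$ in a bounded interval and $y>0$,
$$U(\xi)\le u(\tau,\xi)\le\mathbb E[\tilde U(yZ_\tau)]+\xi y\le C(1+y^{-q})+\xi y.\tag{3.1}$$
In particular Theorem 2.3 applies. Clearly $u$ is nondecreasing in $\tau$ and concave in $\xi$.

**Lemma 3.1** *The following hold, with (i) and (iii) uniform for $\tau$ in a bounded interval.*

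(i) *The supergradients of $u(\tau,\cdot)$ are bounded and bounded away from zero on each $K$. They tend to $\infty$ at $0$ and to $0$ at $\infty$.*

(ii) *For every horizon $T$ and wealth process $X'$, the process $u(T-t,X'_t)$ is a supermartingale.*

(iii) *$0\le u(\tau+h,\xi)-u(\tau,\xi)\le C\sqrt h$ for $\xi\in K$ and $h\le1$. The function $u$ is continuous on $\mathbb R_+^2$.*

*Proof* (i) By (3.1), $u(\tau,\xi)\to0$ as $\xi\to0$ and $u(\tau,\xi)/\xi\to0$ as $\xi\to\infty$, uniformly in $\tau$. The claims follow because any $\eta\in\partial u(\tau,\xi)$ satisfies
$$\frac{U(\xi')-u(\tau,\xi)}{\xi'-\xi}\le\eta\le\frac{u(\tau,\xi)}{\xi}\qquad\text{for all }\xi'>\xi .$$

(ii) Let $Z'$ be the density of a martingale measure for the horizon $T-t$, evaluated on the increments of $L$ after $t$. Then $Z_tZ'$ defines an element of $\mathcal M$, so $\mathbb E_t[U(X'_T)]\le\mathbb E[\tilde U(yZ')]+yX'_t$. Countably many pairs $(y,Z')$ suffice in (2.1) for all capitals simultaneously. Hence
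$$\mathbb E_t[U(X'_T)]\le u(T-t,X'_t).$$
Now follow $X'$ until $t$, and then invest the amount $2^{-n}\lfloor2^nX'_t\rfloor$ in a time shifted optimal strategy. Apply the last inequality to this wealth process at a time $s<t$ and let $n\to\infty$.

(iii) The conjugate $\tilde u(\tau,\cdot)$ of $u(\tau,\cdot)$ is convex, decreasing and lies between $0$ and $C(1+y^{-q})$. Its slopes are therefore bounded in modulus by $C(1+y^{-q-1})$. For $y\in\partial u(\tau,\xi)$, parts (i) and (ii) give
$$u(\tau+h,\xi)\le\mathbb E[\tilde u(\tau,yZ_h)]+\xi y\le u(\tau,\xi)+C\,\mathbb E\big[(1+Z_h^{-q-1})|Z_h-1|\big].$$
The Cauchy–Schwarz inequality completes the proof. $\square$

### 3.2 The Position and the Dual Process

Fix $(T,x)$, any primal optimizer $X_*$ and any dual minimizer $(y,Y_*)$. Since $U$ is strictly increasing, $X_*=X_T$ for a wealth process $X=x+\varphi\cdot L$. By [11] Proposition 3.1 there is a nonnegative càdlàg process $Y$, with $Y_0=y$ and $Y_T\ge Y_*$, such that $YX'$ is a supermartingale for every wealth process $X'$.

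We have $Y_*>0$ because $\tilde U(0)=\infty$, and $X_*>0$ by (II). Condition (III) then shows that $Y_T=Y_*$ and that $XY$ is a strictly positive martingale. Thus almost every path of $X$ and of $Y$ stays in a compact subset of $(0,\infty)$. We call $(X,Y)$ an *optimal pair*.

**Lemma 3.2** *The process $u(T-t,X_t)$ is a martingale, and almost surely $Y_t\in\partial u(T-t,X_t)$ for all $t$. The same inclusion holds for left limits. For all $K$ and $\varepsilon>0$ there is $K'$ such that*
$$\mathbb P_t(X\text{ leaves }K'\text{ during }[t,T])\le\varepsilon\quad\text{on }\{X_t\in K\}.\tag{3.2}$$

*Proof* The first claim follows from Lemma 3.1 (ii) and optimality. Let $X'$ equal $\xi$ until $t$ and follow a shifted optimal strategy thereafter. Conditioning the inequality $U(X'_T)\le U(X_T)+Y_T(X'_T-X_T)$ gives
$$u(T-t,\xi)\le u(T-t,X_t)+Y_t(\xi-X_t).$$
By continuity of $u$ this holds for all $t$ and $\xi$ simultaneously, and for left limits. Finally, $Y_t$ is large when $X_t$ is small, and $u(T-t,X_t)$ is large when $X_t$ is large. So (3.2) follows from the maximal inequality for these two supermartingales. $\square$

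The curvature of the value function at the current wealth is measured by
$$B_t(\ell):=u(T-t,X_t)+Y_t\ell-u(T-t,X_t+\ell),\qquad\ell\ge-X_t .$$
This function is convex and nonnegative, and vanishes at $0$.

**Lemma 3.3** *Let $\mu>0$. Then $\varphi\ge0$ a.e. and $\int_0^T\varphi_s\,ds<\infty$. For every $t$ and every stopping time $R\ge t$,*
$$\mathbb E_t[B_t(X_R-X_t)]+\mathbb E_t\big[u(T-t,X_R)-u(T-R,X_R)\big]\le\mu Y_t\,\mathbb E_t\int_t^R\varphi_s\,ds.\tag{3.3}$$
*Both integrands on the left are nonnegative.*

*Proof* Any wealth process $X'=x'+\varphi'\cdot L$ is a $\mathbb Q^0$-local martingale by [1], hence special under $\mathbb Q^0$. As $\rho$ is bounded away from zero, it is also special under $\mathbb P$. Thus $\int_0^T|\varphi'|\,ds<\infty$ and $X'-\mu\int\varphi'\,ds$ is a $\mathbb P$-local martingale.

By Lemma 3.2 the left side of (3.3) equals $Y_t\mathbb E_t[X_R-X_t]$. If $\int_t^R|\varphi|\,ds$ is bounded, (3.3) follows because a local martingale bounded below is a supermartingale. Consequently $\int\varphi\,ds$ is a local submartingale. Being continuous and of finite variation, it is nondecreasing. Fatou's lemma now extends (3.3) to all $R$. $\square$

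By the Doob–Meyer decomposition and martingale representation, see [9] Theorem III.4.34,
$$Y_t=y-\int_0^t\gamma_s\,dW_s+\int_0^t\!\!\int\psi(s,z)\,\tilde\Pi(ds,dz)-A_t,$$
where $A$ is predictable and nondecreasing. Call $\zeta\ge0$ *feasible* at $\xi$ if $\xi+\zeta z\ge0$ for $\nu$-a.e. $z$.

**Lemma 3.4** *Let $\mu>0$ and let the support of $\nu$ be bounded below. Then*
$$\beta_t:=\mu Y_{t-}-\sigma\gamma_t+\int z\psi(t,z)\,\nu(dz)$$
*is well defined a.e. and $X_{t-}\,dA_t=\varphi_t\beta_t\,dt$. Moreover, a.e.,*
$$\zeta\beta_t\le\varphi_t\beta_t\quad\text{for all }\zeta\text{ feasible at }X_{t-},\tag{3.4}$$
$$Y_{t-}+\psi(t,z)\in\partial u(T-t,X_{t-}+\varphi_tz).\tag{3.5}$$

*Proof* The process $A$ does not jump with $L$, so $\Delta Y_t=\psi(t,\Delta L_t)$ at the jumps of $L$. By Lemma 3.2, $\Pi$ does not charge the predictable set on which (3.5) fails. This proves (3.5).

For a wealth process $X'$, the processes $X'$, $Y$ and $X'Y$ are special. Hence $[X',Y]$ has locally integrable variation, and the drift of $X'Y$ is $\varphi'\beta\,dt-X'_-\,dA$. This drift is nonpositive, and it vanishes for $X'=X$. Taking $X'=\mathcal E(\pi L)$, for rational $\pi>0$ with $\inf_{z\in\operatorname{supp}\nu}(1+\pi z)>0$, shows that $\beta$ is defined and that $\pi\beta\,dt\le dA$. This gives (3.4). $\square$

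### 3.3 The Marginal Value of Time

For $t\le T$ set
$$\Theta^h_t:=\frac{u(T-t+h,X_t)-u(T-t,X_t)}{h},\qquad\Theta^0_t:=\liminf_{n\to\infty}\Theta_t^{2^{-n}}.$$

**Lemma 3.5** *Let $\mu>0$. There is a càdlàg $[0,\infty]$-valued supermartingale $\Theta$ such that $\Theta_t=\Theta_t^0$ a.s. for $t=T$ and for all but countably many $t<T$. It satisfies*
$$\Theta_t\le\mu Y_t\varphi_t\quad\text{a.e.},\tag{3.6}$$
*and almost every path is bounded on $[T/2,T]$.*

*Proof* By Lemmas 3.1 and 3.2, each $\Theta^h$ is a nonnegative supermartingale. Fatou's lemma gives $\mathbb E_t[\Theta^0_s]\le\Theta^0_t$ for $s\ge t$. Let $\Theta_t$ be the right limit of $\Theta^0$ along the rationals, and put $\Theta_T:=\Theta_T^0$. The regularization theorem, applied to each $\Theta^0\wedge M$, gives the first claim.

Fix $t<s\le T$, $\varepsilon>0$ and $h<s-t$. Let $R$ be the minimum of $t+h$ and the first time at which $\int_t^\cdot\varphi\,dr$ reaches $(\varphi_t+\varepsilon)h$. By (3.3),
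$$\mathbb E_t[\Theta^h_s\mathbf 1_{\{R=t+h\}}]\le\mathbb E_t[\Theta^h_{t+h}\mathbf 1_{\{R=t+h\}}]\le\mu Y_t(\varphi_t+\varepsilon).$$
For almost every $t$, Lebesgue's differentiation theorem shows that almost surely $R=t+h$ for all small $h$. Fatou's lemma then yields $\mathbb E_t[\Theta_s^0]\le\mu Y_t\varphi_t$, and letting $s\downarrow t$ gives (3.6). In particular $\Theta_t<\infty$ a.s. for some $t<T/2$. The last claim follows from the maximal inequality. $\square$

## 4 Counterexamples

Throughout this section neither (A) nor (B) holds. Thus $\nu\ne0$, and if $\sigma=0$ then $\nu$ is not concentrated at one point.

### 4.1 Perturbing an Optimizer

If $\sigma=0$, let $E_0$ be the event that $L$ has no jump in $[0,T]$. If $\sigma>0$, let $E_0=\emptyset$. Then $E_0$ is null unless $L$ is a compound Poisson process with drift.

When $\sigma=0$ we use further martingale measures. Take disjoint compact intervals $D_1,D_2\subset\mathbb R\setminus\{0\}$ of positive $\nu$-measure, and put $m_i:=\int_{D_i}z\,\nu(dz)\neq0$. For small $\varepsilon>0$, the time dependent jump intensity
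$$\big(\rho(z)+\varepsilon t\,[m_2\mathbf 1_{D_1}(z)-m_1\mathbf 1_{D_2}(z)]\big)\,\nu(dz)\tag{4.1}$$
defines an element of $\mathcal M$.

**Lemma 4.1** *If some primal optimizer satisfies $\mathbb P(\{X_*\in\mathcal A\}\setminus E_0)>0$, the conjecture fails at $(T,x)$.*

*Proof* Fix any dual minimizer. Choose an affine piece $[a,b]$, with slope $k$, and a compact $I\subset(a,b)$ such that $F:=\{X_*\in I\}\setminus E_0$ has positive probability. By (II), $Y_*=k$ on $F$.

We claim that some $\mathbb Q\in\mathcal M$ has a density which is not a.s. constant on $F$. If $\sigma>0$, multiply the jump intensity by a constant on a compact subset of $\mathbb R\setminus\{0\}$ so that the mean of $L$ is nonzero, and remove that mean by a constant Girsanov drift. The resulting density has a continuous law.

If $\sigma=0$, then $L$ jumps on $F$. We may therefore choose $D_1$ such that, with positive probability, $F$ occurs together with a jump in $D_1$, and so short that a disjoint $D_2$ exists. Given the number and sizes of the jumps in $D_1$, their times are independent and uniform. The density associated with (4.1) is strictly monotone in each of these times. It thus has no atoms on the event that such a jump occurs, and the claim follows.

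Consequently there is a bounded $f$, vanishing outside $F$, with $\mathbb E[f]=0$ and $\mathbb E_{\mathbb Q}[f]\ne0$. After scaling $f$, the random variable
$$\hat X:=X_*+f$$
satisfies (II) and (III). Suppose that it satisfies (I). Then it is optimal, so $\hat X=X'_T$ for a wealth process $X'$ with $X'_0=x$ for which $X'Y$ is a martingale. Hence
$$Y_t|X'_t-X_t|=|\mathbb E_t[Y_Tf]|\le\|f\|_\infty Y_t.\tag{4.2}$$
So $X'-X$ is a bounded $\mathbb Q$-local martingale starting at $0$. This gives $\mathbb E_{\mathbb Q}[f]=0$, a contradiction. $\square$

If $\mu=0$, then $X\equiv x$ is optimal by Jensen's inequality. If $\mu>0$ and $\operatorname{supp}\nu$ is unbounded below, the same is true, since $\varphi\ge0$ and $X\ge0$ force $\varphi=0$. In both cases Lemma 4.1 gives failure for all $T$ and all $x\in\mathcal A$. **For the rest of Section 4, $\mu>0$ and $\operatorname{supp}\nu$ is bounded below.**

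### 4.2 Short Horizons

**Lemma 4.2** *For $r_0>0$ there is a constant $M$, uniform in $x$ and in bounded $T$, such that $0\le\varphi_t\le M$ a.e. on $\{X_{t-}<r_0\}$.*

*Proof* If $z<0$ lies in $\operatorname{supp}\nu$, nonnegativity of $X$ gives $\varphi_t|z|\le X_{t-}$ a.e. Otherwise all jumps are positive, and $\int z\,\nu(dz)>\mu$ because (A) is false and $L$ is not monotone.

In that case choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)\int z\,\nu(dz)>\mu$. By Lemma 3.1 (i) there is $r>r_0$ such that
$$B_t(\xi-X_t)\ge(1-\varepsilon)Y_t(\xi-r)^+\quad\text{on }\{X_t<r_0\}.$$
For rational $t_0$, let $R_0$ be the first time from $t_0$ on at which $X\ge r_0$. If $t_0\le t<R\le R_0$, then
$$(X_R-r)^+\ge\sum_{t<s\le R}(\varphi_s\Delta L_s-r)^+,$$
since only the term $s=R$ can be nonzero. By (3.3) and the compensation formula, the time integral of
$$\mu\varphi_s-(1-\varepsilon)\int(\varphi_sz-r)^+\,\nu(dz)$$
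is a local submartingale on $[t_0,R_0]$. The displayed expression is therefore nonnegative a.e. on this interval. Dividing by $\varphi_s$, we see that it is negative once $\varphi_s$ exceeds some constant $M$. The intervals $(t_0,R_0]$ cover $\{t>0:X_{t-}<r_0\}$. $\square$

Let $x\in(a,b)\subset\mathcal A$. Stochastic integrals against $L$, with integrands bounded by $M$, are uniformly small in probability on short time intervals. By Lemma 4.2, $X$ stays in $(a,b)$ with positive probability when $T$ is small. Lemma 4.1 gives the following.

**Proposition 4.3** *If $\sigma>0$ or $\nu$ is infinite, then for each $x\in\mathcal A$ the conjecture fails at $(T,x)$ for all small $T$.*

In the remaining case we must show that the wealth can end in $\mathcal A$ after a jump.

**Proposition 4.4** *If $\sigma=0$ and $\nu$ is finite, then for every $T_0>0$ the conjecture fails at some $(T,x)$ with $T\le T_0$.*

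*Proof* Let $\mu_0:=\mu-\int z\,\nu(dz)$ be the drift between jumps. Fix a nonempty open interval $I$ whose closure lies in some $(a,b)\subset\mathcal A$. By Lemma 4.2 we may shrink $T_0$ so that an optimal wealth which enters $I$ remains in $(a,b)$ until its next jump. In view of Lemma 4.1, we suppose that
$$X_*\notin\mathcal A\text{ a.s. outside }E_0,\text{ for all }T\le T_0,\text{ all }x\text{ and all optimizers},\tag{4.3}$$
and derive a contradiction.

*Step 1: $u(T,\cdot)$ is strictly concave for $0<T\le T_0$.* Suppose it is affine on $[x_1,x_2]$, and let $X^1,X^2$ be optimal for the endpoints. Their average is optimal for the midpoint, and $U$ is affine between $X_T^1$ and $X_T^2$. By (4.3), $X_T^2-X_T^1=\alpha\mathbf 1_{E_0}$, where $\alpha$ is constant because $E_0$ is an atom of $\mathcal F_T$.

Let $Y$ be a dual process for the midpoint. The supermartingales $YX^1$ and $YX^2$ average to a martingale, so both are martingales. As in (4.2), $X^2-X^1$ is bounded. Hence $x_2-x_1=\alpha\,\mathbb Q(E_0)$ for every $\mathbb Q\in\mathcal M$. But under (4.1) the probability of $E_0$ varies with $\varepsilon$, because the numbers $m_i/\nu(D_i)\in D_i$ are distinct. This is a contradiction.

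*Step 2: a continuous feedback.* Let
$$G:=\{(\tau,\xi,\eta):0<\tau\le T_0,\ \xi>0,\ \eta\in\partial u(\tau,\xi)\}.$$
By Lemma 3.1, $(\tau,\xi-\eta)$ maps $G$ homeomorphically onto $(0,T_0]\times\mathbb R$, so $G$ is connected. For a point of $G$, maximize
$$g(\zeta):=\zeta\mu_0\eta+\int u(\tau,\xi+\zeta z)\,\nu(dz)$$
over the $\zeta$ feasible at $\xi$. If there are negative jumps, the feasible set is $[0,c\xi]$. If there are none, then $\mu_0<0$ and $g(\zeta)\to-\infty$ locally uniformly on $G$, by (3.1). By Step 1 the maximizer $\Phi(\tau,\xi,\eta)$ is unique, and hence continuous on $G$.

At the point $(T-t,X_{t-},Y_{t-})$, relations (3.5) and (3.4) give $g(\zeta)-g(\varphi_t)\le(\zeta-\varphi_t)\beta_t\le0$. Thus $\varphi_t=\Phi(T-t,X_{t-},Y_{t-})$ a.e., for every optimal pair.

*Step 3: $\xi+\Phi z\notin I$ on $G$, for every $z\in\operatorname{supp}\nu$.* Suppose this fails at $(T,x,y)\in G$. The function $v(y'):=\inf_{Y\in\mathcal Y(y')}\mathbb E[\tilde U(Y)]$ is finite, convex and decreasing, and the infimum is attained by the lemmas of Komlós and Fatou. By (2.1), $v$ is conjugate to $u(T,\cdot)$. Hence there is an optimal pair starting from $(x,y)$.

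Before the first jump this pair is deterministic and right continuous. By Step 2, a first jump which is early enough, and has size close enough to $z$, takes $X$ into $I$. With positive probability this happens and no further jump occurs. Then $X_T\in(a,b)$, contradicting (4.3).

*Step 4.* By connectedness, for each $z\in\operatorname{supp}\nu$ the function $\xi+\Phi z$ lies either above $I$ on all of $G$ or below $I$ on all of $G$. One of the two sets of $z$ has positive $\nu$-measure. Take $T=T_0$, and let $F$ be the event that the first jump occurs before $T$ with size in that set.

In the first case $X\ge a$ at the first jump on $F$, so $x\ge a\,\mathbb Q^0(F)$ for every $x>0$. In the second case $X\le b$, and so $Y\ge c$, at the first jump on $F$. Then $Y_0\ge c\,\mathbb P(F)$ for every $x$, whereas $Y_0\to0$ as $x\to\infty$. Both cases are impossible. $\square$

Propositions 4.3 and 4.4 prove the negative part of Theorem 2.5.

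### 4.3 Every Horizon and Every Capital

**Lemma 4.5** *Suppose that $\sigma>0$ or that $\nu$ is infinite on both half lines. Let $x',\varepsilon>0$, and let $I$ be the closed $\varepsilon$-neighbourhood of the segment joining $x$ and $x'$. Assume that $0\le\varphi\le M$ a.e. on $\{X_-\in I\}$ and, if $x'\ne x$, that $\varphi\ge1/M$ there. Then $\mathbb P(|X_T-x'|<\varepsilon)>0$.*

*Proof* Put $v:=(x'-x)/T$ and $V_t:=X_t-x-vt$, and let $R$ be the first time at which $|V|\ge\varepsilon$. Let $\delta:=\varepsilon/(4M)$, and condition on $L$ having no jump of modulus greater than $\delta$ in $[0,T]$.

By a further change of measure, give $L$ the bounded predictable mean rate $v/\varphi_t$ on $[0,R]$, read as $0$ if $v=0$. If $\sigma>0$, use a bounded Girsanov drift. Otherwise increase the jump intensity, by a bounded predictable factor, on a compact subset of $(0,\delta]$ or of $[-\delta,0)$ according to the sign required. We obtain $\mathbb Q\ll\mathbb P$ under which $V^R$ is a martingale, with jumps bounded by $\varepsilon/4$ and $d\langle V^R\rangle\le C\,dt$.

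The function $f(s):=\big((1-s^2/\varepsilon^2)^+\big)^3$ is $C^2$ and is convex on each of the half lines $|s|\ge\varepsilon/2$. The drift of $f(V^R)$ is therefore nonnegative when $|V^R_-|\ge3\varepsilon/4$. Elsewhere the drift is bounded below and $f(V^R_-)\ge c$. So it is always at least $-Cf(V^R_-)$, and $\mathbb E_{\mathbb Q}[f(V_R)]\ge e^{-CT}$. Finally, $f(V_R)>0$ implies $R=T$ and $|X_T-x'|<\varepsilon$. $\square$

*Proof of Theorem 2.6* Here (B) is false and $E_0$ is null. Part (i) follows from Lemmas 4.1, 4.2 and 4.5 with $x'=x$.

For (ii) we need a lower bound on $\varphi$. Put $\chi(\ell):=\sqrt{1+\ell^2}-1$. Since $U'$ is locally Lipschitz, for $\xi\in K'$ and $\ell\ge-3\xi/4$ we have
$$U(\xi+\ell)\ge U(\xi)+U'(\xi)\ell-C\chi(\ell).$$
Starting from $\xi$, hold a constant position $\zeta\le\xi/4$ until the wealth falls below $\xi/2$. As $\Delta L>-1$, the wealth stays above $\xi/4$. Dynkin's formula gives
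$$\liminf_{h\to0}\frac{u(h,\xi)-U(\xi)}h\ge\mu\zeta U'(\xi)-C\Big(\frac{\sigma^2\zeta^2}2+\int\chi(\zeta z)\,\nu(dz)\Big).$$
The bracket is $o(\zeta)$ by dominated convergence, so $\Theta_T\ge c$ on $\{X_T\in K'\}$.

Given $K$, choose $K'$ from (3.2) with $\varepsilon=1/2$. By Lemma 3.5,
$$\mu Y_t\varphi_t\ge\Theta_t\ge\mathbb E_t[\Theta_T]\ge c/2\quad\text{a.e. on }\{X_t\in K\}.$$
Together with Lemma 4.2, this allows us to apply Lemma 4.5 for every $x'>0$ and every small $\varepsilon$. So $X_*$ has full support, and the conjecture fails by Lemma 4.1. Moreover $X_*$ is not constant on $\{a<X_*<b\}$, while every dual minimizer equals $k$ there. $\square$

## 5 Markets in Which the Conjecture Holds

In case (B), and in case (A) with $\nu=0$, the market is complete. Then $\mathcal Y(y)=\{Y:0\le Y\le yZ_T\}$. Since $\tilde U$ is strictly decreasing, $Y_*=y_*Z_T$, and (III) says that $\hat X$ is replicable from $x$. This is observed in [13].

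We may therefore assume from now on that $L=\sigma W+J$, with $\sigma>0$ and $J$ a subordinator with $\nu\ne0$. Then $\mu>0$ and $\mu_0:=\mu-\int z\,\nu(dz)\ge0$. Fix $z_0,z_1>0$ with $\nu((0,z_0])>0$ and $\nu([z_1,\infty))>0$.

**Theorem 5.1** *In this market, under Assumption 2.2, every primal optimizer and every dual minimizer satisfy*
$$X_*=\max\big(-\partial\tilde U(Y_*)\big)\quad\text{a.s.}$$

This completes the proof of Theorem 2.5. Indeed, (II) then gives $\hat X\le X_*$, and (III) forces $\hat X=X_*$. In particular the primal optimizer is unique.

We shall show that near $T$ the Brownian part of $Y$ is nondegenerate and the jumps of $Y$ are dominated by those of $J$.

### 5.1 The Position Is Comparable to a Supermartingale

**Lemma 5.2** *Let $R\ge t$ be a stopping time such that $\int_t^R\varphi^2ds$ is bounded by a finite $\mathcal F_t$-measurable random variable. Put*
$$n:=\frac\sigma2\,\mathbb E_t\Big|\int_t^R\varphi\,dW\Big|,\qquad m:=\mu\,\mathbb E_t\int_t^R\varphi\,ds .$$
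*Then $B_t(\ell)\le Y_tm$ whenever $-(n-m)^+\le\ell\le n$.*

*Proof* We have $X_R-X_t=\sigma\int_t^R\varphi\,dW+\int_t^R\varphi\,dJ$. The first term has conditional mean zero, and the second is nonnegative with conditional mean $m$. So $\mathbb E_t(X_R-X_t)^+\ge n$ and $\mathbb E_t(X_R-X_t)^-\ge n-m$. Since $B_t(s)$ dominates both $B_t(s^+)$ and $B_t(-s^-)$, the claim follows from (3.3) and Jensen's inequality. $\square$

**Lemma 5.3** *For all $K$ and $M$ there is $C$ such that*
$$C^{-1}\varphi_t\le\Theta_t\le C\varphi_t\quad\text{a.e. on }\{X_t\in K,\ \Theta_t\le M\}.\tag{5.1}$$

*Proof* The upper bound is (3.6). For the lower bound we work on $\{\varphi_t>0\}$.

Since $\sigma>0$, the paths of $\varphi$ are square integrable. For almost every $t$ we thus have $\int_t^{t+h}(\varphi_s-\varphi_t)^2ds=o(h)$ a.s. For $h=2^{-j}$, let $R$ be the minimum of $t+h$ and the first time at which $\int_t^\cdot(\varphi_s-\varphi_t)^2ds$ reaches $\varphi_t^2h/16$. Then $\mathbb P_t(R=t+h)\to1$ a.s. In the notation of Lemma 5.2,
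$$m\le2\mu\varphi_th,\qquad n\ge\frac\sigma2\Big(\sqrt{2/\pi}-\frac14-o(1)\Big)\varphi_t\sqrt h .$$
Hence $B_t(\pm\sigma\varphi_t\sqrt h/5)\le2\mu Y_t\varphi_th$ for all small dyadic $h$. It follows that, for some random $\ell_0\in(0,X_t)$,
$$B_t(\ell)\le\frac{100\,\mu Y_t\,\ell^2}{\sigma^2\varphi_t}\quad\text{for }|\ell|\le\ell_0.\tag{5.2}$$

Now freeze $(t,\omega)$, and write $f:=u(T-t,\cdot)$ and $\xi:=X_t$. In an independent copy of the market, hold a constant position $\zeta>0$ until the time $R'$ which is the minimum of $h$ and the exit time of $\zeta\sigma W$ from $(-\ell_0,\ell_0)$. By Lemma 3.1 (ii) and concavity,
$$u(T-t+h,\xi)-f(\xi)\ge\mathbb E\big[f(\xi+\zeta\sigma W_{R'})-f(\xi)\big]+\mathbb P(R'=h)\,\mathbb E\big[f(\xi+\ell_0+\zeta J_h)-f(\xi+\ell_0)\big].$$
Bound the first term using (5.2), and the second using $\mathbb P(J_h>z)\ge1-e^{-h\nu((z,\infty))}$. Divide by $h$, let $h\to0$ and then let $\ell_0\to0$. We obtain
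$$\Theta_t\ge\int\big[f(\xi+\zeta z)-f(\xi)\big]\,\nu(dz)-\frac{100\,\mu Y_t\zeta^2}{\varphi_t}\qquad\text{for all }\zeta>0 .$$

For $\xi\in K$ and $\zeta\le1$ the integral is at least $c\zeta$, by Lemma 3.1 (i). Taking $\zeta$ to be a small multiple of $\varphi_t\wedge1$ gives $\Theta_t\ge c(\varphi_t\wedge1)$. Taking $\zeta=\sqrt{\varphi_t}$ gives
$$\Theta_t\ge\nu([z_1,\infty))\,U(z_1\sqrt{\varphi_t})-C .$$
Since $U(\infty)=\infty$, this bounds $\varphi_t$ on $\{X_t\in K,\ \Theta_t\le M\}$, and (5.1) follows. $\square$

**Lemma 5.4** *For each $K$ there is $C$ such that, for every $t<T$,*
$$\Theta_t\ge e^{-C/(T-t)}\quad\text{a.s. on }\{X_t\in K\}.$$
*In particular $\varphi>0$ a.e.*

*Proof* We first show that
$$u(\tau,\xi)-U(\xi)\ge e^{-C/\tau}\quad\text{for }\xi\in K,\ 0<\tau\le T.\tag{5.3}$$
Let $J'$ be $J$ without its jumps greater than $z_0$, and let $\mu'>0$ be its mean rate. For $\lambda>0$ put
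$$\Gamma:=\mathcal E\big(\tfrac\lambda\tau(\sigma W+J')\big)_\tau\le\mathcal E\big(\tfrac\lambda\tau L\big)_\tau .$$
Then $\mathbb E\Gamma=e^{\lambda\mu'}$ and $\mathbb E\Gamma^2\le e^{C/\tau}$, with $C$ depending on $\lambda$.

Let the slopes of $U$ on $[\frac12\min K,\ \max K+1]$ lie in $[c_1,c_2]$, where $c_1>0$. Fix $\lambda$ with $c_1e^{\lambda\mu'}\ge c_2+2c_1$. Invest $\varepsilon:=\min(1/\mathbb E\Gamma^2,\frac12\min K)$ in $\mathcal E(\lambda L/\tau)$ and the rest in the bond. The gain in expected utility is at least
$$-c_2\varepsilon+c_1\mathbb E[(\varepsilon\Gamma)\wedge1]\ge-c_2\varepsilon+c_1\big(\varepsilon\,\mathbb E\Gamma-\varepsilon^2\,\mathbb E\Gamma^2\big)\ge c_1\varepsilon .$$
This proves (5.3).

Now work on $\{X_t\in K,\ \Theta_t<1\}$. Take an open set $O\supset K$ with compact closure in $(0,\infty)$. Let $R$ be the first time after $t$ at which $X\notin O$ or $\Theta\ge1$. By (5.1), $\varphi+\varphi^2\le C\Theta$ a.e. on $[t,R)$. As $\Theta$ is a supermartingale,
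$$\mathbb E_t|X_R-X_t|\le C\sqrt{\Theta_t},\qquad\mathbb P_t(\Theta_R\ge1)\le\Theta_t .$$
Consider separately the cases $R=T$, $X_R\notin O$ and $\Theta_R\ge1$. Using (3.1) in the last two, we find
$$u(T-R,X_R)-U(X_t)\le C|X_R-X_t|+C\mathbf 1_{\{\Theta_R\ge1\}} .$$
Conditioning gives $u(T-t,X_t)-U(X_t)\le C\sqrt{\Theta_t}$. Now apply (5.3). Positivity of $\varphi$ follows from (3.6). $\square$

### 5.2 The Jumps of the Dual Process

Every $\zeta\ge0$ is feasible, so (3.4) gives $\beta\le0$. Since $X_-\,dA=\varphi\beta\,dt$ and $\varphi>0$, we have $A=0$ and $\beta=0$. By (3.5) and concavity, $\psi\le0$. Thus
$$\sigma\gamma_t=\mu_0Y_{t-}+\int z\big(Y_{t-}+\psi(t,z)\big)\,\nu(dz)\le\mu Y_{t-}.$$
By Lemmas 3.5 and 5.3, almost every path of $\varphi$ is essentially bounded on $[T/2,T]$. By (3.5), $Y_{t-}+\psi(t,z)$ is then bounded away from zero there for $z\le z_0$. We conclude that
$$0<\operatorname*{ess\,inf}_{[T/2,T]}\gamma\le\operatorname*{ess\,sup}_{[T/2,T]}\gamma<\infty\quad\text{a.s.}\tag{5.4}$$

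**Lemma 5.5** *Almost surely there are $\Lambda<\infty$ and $t_1<T$ such that $-\Delta Y_t\le\Lambda\,\Delta J_t$ for all $t\in(t_1,T]$.*

*Proof* Fix $K$ and $M$, and put $\Omega_t:=\{X_t\in K,\ \Theta_t\le M\}$. For $t+\delta\le T$ define
$$p(t,\delta):=\mathbb P_t\big(\Theta_s\le\Theta_t/2\text{ for some }s\in[t,t+\delta]\big).$$

*Step 1: $\psi$ is small unless $\Theta$ is likely to halve.* Work on $\Omega_t\cap\{p(t,\delta)\le1/4\}$, for almost every $t$. Choose $K'$ from (3.2) with $\varepsilon=1/8$. Let $R$ be the minimum of $t+\delta$ and the first time at which $X$ leaves $K'$ or $\Theta$ leaves $(\Theta_t/2,8\Theta_t)$. By the maximal inequality, $\mathbb P_t(R=t+\delta)\ge1/2$. By (5.1), $c\varphi_t\le\varphi\le C\varphi_t$ a.e. on $[t,R)$.

Therefore $V:=\int_t^R\varphi\,dW$ satisfies $\mathbb E_tV^2\ge c\varphi_t^2\delta$ and $\mathbb E_tV^4\le C\varphi_t^4\delta^2$. Hölder's inequality gives
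$$\mathbb E_t|V|\ge(\mathbb E_tV^2)^{3/2}(\mathbb E_tV^4)^{-1/2}\ge c\varphi_t\sqrt\delta.\tag{5.5}$$
Lemma 5.2 now yields $B_t(c_3\varphi_t\sqrt\delta)\le C\varphi_t\delta$, with constants independent of $t$ and $\delta$.

On the other hand, (3.5) and concavity give $-\psi(t,z)\varphi_tz\le B_t(2\varphi_tz)$ a.e. Set $\delta(z):=(2z/c_3)^2$. Then for a constant $\Lambda=\Lambda(K,M)$,
$$-\psi(t,z)\le\Lambda z\quad\text{a.e. on }\Omega_t\cap\{p(t,\delta(z))\le1/4\}.\tag{5.6}$$

*Step 2: $\Theta$ rarely halves.* Let $\tau=2^{-j}T$ with $j\ge1$, let $I_\tau:=[T-2\tau,T-\tau]$, and let $\delta\le\tau$. By Lemma 5.4, $\Theta_t\ge\varepsilon:=e^{-C/\tau}$ on $\Omega_t$ for $t\in I_\tau$. The process $H:=(\Theta\wedge M)+\varepsilon$ is a bounded supermartingale, and so is $\log H$. Thus $g(t):=\mathbb E\log H_t$ is nonincreasing, and its total decrease is at most $\log(1+M/\varepsilon)\le C/\tau$.

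For $t\in I_\tau$, let $R$ be the minimum of $t+\delta$ and the first time after $t$ at which $\Theta\le\Theta_t/2$. Put $r:=H_R/H_t$. Then $\mathbb E\,r\le1$, and $r\le3/4$ if $\Omega_t$ occurs and $\Theta$ halves by time $t+\delta$. Hence
$$g(t)-g(t+\delta)\ge\mathbb E[-\log r]\ge\mathbb E[r-1-\log r]\ge c\,\mathbb E[\mathbf 1_{\Omega_t}\,p(t,\delta)].$$
Integrating over $t$ gives
$$\int_{I_\tau}\mathbb P\big(\Omega_t\cap\{p(t,\delta)>1/4\}\big)\,dt\le C\delta/\tau.\tag{5.7}$$

*Step 3: summation.* By (5.6) and (5.7), for $\nu$-a.e. $z$,
$$\int_{I_\tau}\mathbb P\big(\Omega_t\cap\{-\psi(t,z)>\Lambda z\}\big)\,dt\le C\min(z^2/\tau,\ \tau).$$
When $\delta(z)>\tau$ this follows from the trivial bound $\tau$, since then $z^2/\tau\ge c$. The sum of the right side over all dyadic $\tau$ is at most $Cz$, which is $\nu$-integrable.

By the compensation formula, there are almost surely only finitely many $t$ with $X_{t-}\in K$, $\Theta_{t-}\le M$ and $-\Delta Y_t>\Lambda\Delta J_t$. Almost every path satisfies $X\in K$ and $\Theta\le M$ on $[T/2,T]$ for some pair $(K,M)$ from a fixed countable family. The lemma follows. $\square$

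### 5.3 Proof of Theorem 5.1

Put $N:=-\gamma\cdot W$ and $s_j:=T-2^{-j}$ for large $j$. We claim that
$$\limsup_{j\to\infty}2^{j/2}(N_T-N_{s_j})=\infty\quad\text{a.s.}\tag{5.8}$$
By (5.4) and the locality of stochastic integrals, we may assume that $\gamma$ lies between two positive constants. The argument for (5.5) and the Paley–Zygmund inequality show that an increment of $N$ over a time $h$ exceeds $c\sqrt h$ with conditional probability at least $c$.

Given $\kappa>0$, choose an integer $r$ with $c\sqrt r>\kappa$, and split $[s_j,T]$ into $r$ equal intervals. The event $F_j:=\{N_T-N_{s_j}>\kappa2^{-j/2}\}$ then satisfies $\mathbb P_{s_j}(F_j)\ge c^r$. Each $F_j$ is $\mathcal F_{T-}$-measurable because $N$ is continuous. By Lévy's zero–one law, $\bigcup_{j\ge i}F_j$ has probability one for every $i$. This proves (5.8).

Since $A=0$ and $\psi\le0$, the compensator of the jumps can only push $Y$ upwards. Lemma 5.5 therefore gives, for $t$ close to $T$,
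$$Y_T-Y_t\ge N_T-N_t+\sum_{t<s\le T}\Delta Y_s\ge N_T-N_t-\Lambda(J_T-J_t).$$
The random variables $2^{j/2}(J_T-J_{s_j})$ have summable expectations, so they tend to zero almost surely. Hence
$$\limsup_{j\to\infty}2^{j/2}(Y_T-Y_{s_j})=\infty\quad\text{a.s.}\tag{5.9}$$

Now let $k$ be a kink of $\tilde U$, with $-\partial\tilde U(k)=[a,b]$, and consider the event $\{Y_T=k,\ X_T<b\}$. Almost surely $X$ does not jump at $T$. On this event there is thus a random $b'\in(a,b)$ with $X_t\le b'$ for all $t$ close to $T$. Lemma 3.2, concavity and Lemma 3.1 (iii) give
$$Y_t\ge\frac{u(T-t,b)-u(T-t,b')}{b-b'}\ge k-\frac{C\sqrt{T-t}}{b-b'} .$$
So $2^{j/2}(Y_T-Y_{s_j})$ is bounded above on this event, which is therefore null by (5.9). There are only countably many kinks, and away from them $\partial\tilde U$ is a singleton. $\square$

*Remark 5.6* We do not claim that $Y_*$ has a continuous law in these markets. Theorem 5.1 shows that on any atom at a kink the optimal wealth sits at the right endpoint of the affine piece, which is all the conjecture requires.
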